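\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bEn}{\bar{\mathcal{E}}}
\newcommand{\lmin}{\lambda_{min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the Algebraic Connectivity of Unions of Random Graphs\\ with Arbitrary Independent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected graph on $n$ nodes has at least the algebraic connectivity of the $n$-node path. This paper determines what replaces that worst case for a union of random graphs whose edges are independent, with probabilities that are arbitrary and may vary in time. Suppose the expected Laplacian of the union has algebraic connectivity at least $\mu$, where $\exp(-(\log n)^{1/4}) \le \mu \le \log n$. We show that, with probability tending to one, the union either is disconnected or has, up to a factor $1-o(1)$, at least the algebraic connectivity of a path on $2\lfloor (1+o(1))\log n/\mu\rfloor+1$ nodes. The constant $2$ is optimal. No bound on degrees is assumed, and the union need not be likely to be connected. With no restriction on $\mu$, we show that, outside an event of probability $O(n^{-6})$, every Laplacian eigenvalue of a connected union is at least a constant times $\min\{z,z^2\}$, where $z$ is the corresponding eigenvalue of the expected Laplacian divided by $\log^3 n$. The square cannot be removed. For identically distributed graphs, both bounds hold with probability tending to one at the first time the union is connected.
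\end{abstract}

\section{Introduction}
Many guarantees for multi-agent systems require the union of the agents' communication graphs to be connected \cite{jadbabaie03,mesbahi10}. How well it is connected is measured by its algebraic connectivity $\lambda_2$. Connectedness alone gives only Fiedler's bound \cite{fiedler73}, namely $\lambda_2 \ge 2(1-\cos\frac{\pi}{n})$, which is attained by a path and is of order $n^{-2}$.

Hale \cite{hale17} asked how many random graphs a union needs before its algebraic connectivity reaches this value, in expectation or with a given probability. That work treats Erd\H{o}s-R\'enyi graphs, uses their symmetry to relate the spectrum of the random Laplacian to that of its moments, and leaves unequal and time-varying edge probabilities open. Unequal probabilities change the question. A few reliable links can make a union connected long before the unreliable links, which may supply most of its expected algebraic connectivity, are well represented. One then needs to know how much of the expected algebraic connectivity a connected union actually has.

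The general results we know of answer this only when the union is heavily sampled. Matrix concentration \cite{oliveira09,chung11,tropp12} shows that $\lambda_2$ is comparable to $\bar\lambda_2$, the algebraic connectivity of the expected Laplacian, once $\bar\lambda_2$ is a large multiple of $\log n$. The same holds when all random edges have effective resistance at most a small multiple of $1/\log n$ \cite{spielman11}. Cut sampling \cite{karger99} can be combined with Cheeger's inequality, but this requires every expected cut to be a large multiple of $\log n$ and loses a factor of the maximum degree.

More is known for particular models. Connectivity has been studied for graphs generated by a kernel \cite{devroye14,gacitua26} and for unions of randomly placed graphs \cite{bloznelis26}, and the fluctuations of $\lambda_2$ are known for dense Erd\H{o}s-R\'enyi graphs \cite{campbell26}. Paths of logarithmic length cause a mixing time of order $\log^2 n$ in the Erd\H{o}s-R\'enyi giant component \cite{fountoulakis08,benjamini14}. The closest work to ours is that of Krivelevich, Reichman and Samotij \cite{krivelevich15}, who proved a mixing time of $O(\log^2 n)$ for a connected graph of bounded degeneracy to which a linear number of uniformly random edges is added.

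This paper solves two problems for independent edges with arbitrary probabilities. The first concerns the whole spectrum. We show that, with high probability, each small eigenvalue of a connected union is at least the square of the corresponding eigenvalue of the expected Laplacian, up to a power of $\log n$. The second, which is the main result, identifies the exact worst case for $\lambda_2$ as $n\to\infty$, provided $\exp(-(\log n)^{1/4}) \le \bar\lambda_2 \le \log n$. The worst case is again a path, but one with about $2\log n/\bar\lambda_2$ nodes. In particular, if $\bar\lambda_2$ lies in this range and is $o(\log n)$, then with probability tending to one
\begin{equation*}
\lambda_2 = 0 \qquad \textnormal{or} \qquad \lambda_2 \ge (1-o(1))\,\frac{\pi^2}{4}\left(\frac{\bar\lambda_2}{\log n}\right)^2,
\end{equation*}
and the constant $\pi^2/4$ cannot be increased. For smaller $\bar\lambda_2$ we obtain the exponent $2$, but we do not determine the best power of $\log n$ in general.

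If a connected backbone is given in advance, a bound of this order is a short consequence of matrix concentration. The main difficulty is that, without a backbone, the same random edges must both connect the union and supply its expansion. We address this by showing that a union is very unlikely to become connected abruptly. The optimal constant then comes from a count of connected sets and a decomposition of the eigenvector by the sizes of its level sets.

Section~\ref{sec:review} gives background and states the two problems. Section~\ref{sec:spectra} solves the first, and Section~\ref{sec:algconn} solves the second. Section~\ref{sec:numerical} evaluates the resulting formula, and Section~\ref{sec:conclusion} concludes.

\section{Review of Graph Theory and Problem Statements} \label{sec:review}
This section fixes notation, recalls the classical facts we use, and states the problems. We write $[m]=\{1,\dots,m\}$ and $\ell=\log n$, where $n\ge 3$ and logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

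\subsection{Basic Graph Theory}
Graphs are simple and undirected, with node set $V=[n]$. For a pair $e=\{i,j\}$ and $f\in\R^n$, let $(\nabla_e f)^2=(f_i-f_j)^2$. For $S\subseteq V$, let $\partial S$ be the set of pairs with exactly one node in $S$. Given weights $w$ on pairs, $w(\partial S)$ is their total over $\partial S$. A set is \emph{connected} in a graph if it induces a connected subgraph, and its \emph{components} are those of that subgraph.

\begin{definition}
The \emph{Laplacian} $L$ of a graph $U$ is the symmetric matrix with quadratic form
\begin{equation*}
\En(f)=f^TLf=\sum_{e\in U}(\nabla_e f)^2 .
\end{equation*}
Its eigenvalues are $0=\lambda_1(U)\le\dots\le\lambda_n(U)$, and $\lambda_2(U)$ is the \emph{algebraic connectivity} of $U$. \hfill $\triangle$
\end{definition}

\begin{lemma} \label{lem:fiedler}
A disconnected graph has $\lambda_2=0$. A connected graph on $m\ge2$ nodes has
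\begin{equation*}
\lambda_2\ge\lmin(m):=2\left(1-\cos\frac{\pi}{m}\right),
\end{equation*}
with equality for the path, whose corresponding eigenvector is odd about its midpoint.
\end{lemma}
\emph{Proof:} See \cite{fiedler73}. \hfill $\blacksquare$

Note that $4/m^2\le\lmin(m)\le\pi^2/m^2$. We also need two facts about weighted graphs.

\begin{lemma} \label{lem:classical}
Consider a connected multigraph with positive edge weights $w_e$.
\begin{enumerate}
\item[(a)] Let the \emph{effective resistance} $\Omega_e$ be the least number such that $(\nabla_e f)^2\le\Omega_e\sum_{e'}w_{e'}(\nabla_{e'}f)^2$ for all $f$. Then $\sum_{e\subseteq S}w_e\Omega_e\le|S|$ for every node set $S$.
\item[(b)] Let $k>0$, and suppose that every partition into $j$ parts is crossed by weight at least $k(j-1)$, for every $j$. Then there is a random spanning tree $T$ with $\P[e\in T]\le w_e/k$ for all $e$.
\end{enumerate}
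\end{lemma}
\emph{Proof:} By Kirchhoff's formula, $w_e\Omega_e$ is the probability that $e$ lies in the weighted uniform spanning tree \cite[Chapter 4]{lyons16}, which gives (a). Part (b) is the weighted form of the tree packing theorem of Tutte and Nash-Williams \cite[Chapters 50 and 51]{schrijver03}. \hfill $\blacksquare$

\subsection{Random Graphs}
\begin{definition} \label{def:model}
For each pair $e$ and time $t\ge1$, let $p_e(t)\in[0,1]$. The graph $G_t$ contains $e$ with probability $p_e(t)$, independently over all pairs and times. The \emph{union graph} is $U_N=G_1\cup\dots\cup G_N$. \hfill $\triangle$
\end{definition}

The edges of $U_N$ are independent, with probabilities
\begin{equation*}
\hat p_e=1-\prod_{t=1}^N\big(1-p_e(t)\big).
\end{equation*}
Every random graph with independent edges arises in this way. The expected Laplacian $\bar L_N$ of $U_N$ has quadratic form $\bEn(f)=\sum_e\hat p_e(\nabla_e f)^2$, and we denote its eigenvalues by $\bar\lambda_1\le\dots\le\bar\lambda_n$. An edge of probability $p$ is said to have \emph{rate} $-\log(1-p)\in[0,\infty]$. Rates add when independent graphs are united.

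\subsection{Problem Statement}
The numbers $\bar\lambda_j$ can be computed from the edge probabilities. Both problems ask what they guarantee about a union that turns out to be connected.

\begin{problem} \label{prob:spectrum}
Find a lower bound on $\lambda_j(U_N)$ in terms of $\bar\lambda_j$ and $n$ that, with high probability, holds for all $j$ whenever $U_N$ is connected. \hfill $\lozenge$
\end{problem}

\begin{problem} \label{prob:path}
Given $\mu$, find asymptotically the least $m$ with the following property: for all edge probabilities with $\bar\lambda_2\ge\mu$, with high probability either $\lambda_2(U_N)=0$ or $\lambda_2(U_N)\ge(1-o(1))\lmin(m)$. \hfill $\lozenge$
\end{problem}

\section{Spectra of Random Graph Laplacians} \label{sec:spectra}
This section compares $\bEn$ with the forms
\begin{equation*}
Q_m(f):=m\,\En(f)+\frac{\|f\|^2}{m},\qquad m\in[n],
\end{equation*}
where $\|\cdot\|$ is the Euclidean norm. The comparison solves Problem~\ref{prob:spectrum} and is used again in Section~\ref{sec:algconn}.

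\subsection{Preliminary Bounds}
\begin{lemma} \label{lem:point}
If both nodes of a pair $e$ lie in one component of a graph, then $(\nabla_e f)^2\le 8Q_m(f)$ for all $f$ and $m$.
\end{lemma}
\emph{Proof:} Nodes $i,j$ joined by a path of at most $m$ edges satisfy $(f_i-f_j)^2\le m\En(f)$ by the Cauchy-Schwarz inequality. This suffices if the component has fewer than $m$ nodes. Otherwise each node $i$ of $e$ lies in a connected set of $m$ nodes, and that set contains a node $j$ with $f_j^2\le\|f\|^2/m$. Hence $f_i^2\le2Q_m(f)$ for both nodes of $e$, and the bound follows. \hfill $\blacksquare$

The next lemma is a form of the matrix Chernoff bound. The device that replaces $n$ by the expected number of edges is from \cite{hsu12}.

\begin{lemma} \label{lem:chernoff}
Let $\xi_e$ be independent Bernoulli variables with means $\pi_e$, indexed by some set of pairs. Let $Q$ be a positive semidefinite form with $(\nabla_e f)^2\le Q(f)$ for all these pairs and all $f$. For $y\ge2$, with probability at least $1-2\min\{n,\sum_e\pi_e\}e^{-y}$,
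\begin{equation*}
\sum_e\pi_e(\nabla_e f)^2\le2\sum_e\xi_e(\nabla_e f)^2+2yQ(f)\quad\textnormal{for all } f.
\end{equation*}
\end{lemma}
\emph{Proof:} Work modulo the kernel of $Q$, in coordinates where $Q$ is the identity $I$. The form $\xi_e(\nabla_e f)^2$ becomes a matrix $X_e$ with $0\preceq X_e\preceq I$ and $\tr\E X_e\le\pi_e$. Independent symmetric random matrices $Y_e$ satisfy $\E\tr\exp(\sum Y_e)\le\tr\exp(\sum\log\E e^{Y_e})$ \cite[Lemma 3.4]{tropp12}. Since $\log\E e^{-X_e}\preceq\E e^{-X_e}-I\preceq-\frac12\E X_e$, the matrix $Y=\frac12\sum\E X_e-\sum X_e$ obeys
\begin{equation*}
\E\tr e^Y\le\tr I\le n,\qquad\E\tr(e^Y-I-Y)\le-\tr\E Y\le\sum_e\pi_e .
\end{equation*}
The function $e^z-1-z$ is non-negative, and it is at least $e^y/2$ for $z\ge y$. Markov's inequality, applied to each trace, shows that $Y\preceq yI$ with the stated probability. \hfill $\blacksquare$

We also need an upper bound on the probability of being connected. Bounds of this kind go back to \cite{lomonosov71}.

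\begin{lemma} \label{lem:isolated}
Partition $V$ into $K\ge2$ parts. If the edges between different parts are independent and have total rate $R$, then the graph is connected with probability at most $\exp\big(-\frac12Ke^{-2R/K}\big)$.
\end{lemma}
\emph{Proof:} Finner's inequality \cite{finner92} states that $\E\prod Z_i\le\prod(\E Z_i^2)^{1/2}$ for non-negative functions $Z_i$ of independent variables, if each variable enters at most two of them. Let $Z_i$ indicate that an edge leaves part $i$, and let $R_i$ be the total rate leaving that part. The probability in question is at most $\prod(1-e^{-R_i})^{1/2}\le\exp(-\frac12\sum e^{-R_i})$. Now use $\sum R_i=2R$ and convexity. \hfill $\blacksquare$

\subsection{Solution to Problem~\ref{prob:spectrum}}
To combine Lemmas~\ref{lem:point} and \ref{lem:chernoff}, we need a nearly connected graph together with some unused randomness. The next proof obtains both by letting edges arrive over a unit of time. If the graph is connected at the end, then it is very likely to have been nearly connected a little earlier.

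\begin{lemma} \label{lem:key}
Let $H$ be a fixed graph, let $G$ have independent edges with probabilities $\pi_e<1$, and let $m\in[n]$. Let $r$ be a positive integer with $\min\{n,\sum_e\pi_e\}\le e^r$. With probability at least $1-5e^{-r}$, either $H\cup G$ is disconnected or its form $Q_m$ satisfies
\begin{equation*}
\sum_e\pi_e(\nabla_e f)^2\le Cr^3Q_m(f)\quad\textnormal{for all } f.
\end{equation*}
\end{lemma}
\emph{Proof:} Let each pair $e$ arrive according to an independent Poisson process of rate $w_e=-\log(1-\pi_e)$. Let $H_t$ consist of $H$ and the pairs that have arrived by time $t$, so that we may take $H\cup G=H_1$. Let $K_t$ be the number of components of $H_t$, and let $R_t$ be the total rate of pairs joining different components. Both are non-increasing, and $K_t$ drops by one at rate $R_t$.

If $K_0>e^{3r}$, then $n>e^r$ and so $\sum\pi_e\le e^r$. Connectedness requires $K_0-1$ edges of $G$, so it has probability at most $e^{-r}$ by Markov's inequality. We therefore assume $K_0\le e^{3r}$. Set $\eta=1/(140r^2)$.

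\emph{Step 1: components must merge quickly.} Let $\sigma$ be the first time $t<1$ at which $K_t\exp(-2(1-t)R_t/K_t)\ge2r$, with $\sigma=1$ if there is none. By the strong Markov property and Lemma~\ref{lem:isolated},
\begin{equation} \label{eq:k1}
\P[\sigma<1\textnormal{ and }H_1\textnormal{ is connected}]\le e^{-r}.
\end{equation}
For integers $j>6r$ put $d_j=2/(j\log(j/2r))$, so that $d_j\le2/j\le1/(3r)$. If $t<\sigma$ and $K_t>6r$, then the definition of $\sigma$ gives $R_td_{K_t}\ge1/(1-t)$.

\emph{Step 2: few components remain at time $1-2\eta$.} Define
\begin{equation*}
Z_t=(1-t)^{-r}\prod_{6r<j\le K_t}(1-rd_j)^{-1}.
\end{equation*}
While $t<\sigma$ and $K_t>6r$, its drift is $rZ_t\big(\frac1{1-t}-R_td_{K_t}\big)\le0$. Thus $Z_t$ is a supermartingale when stopped as soon as either condition fails. Comparison with integrals gives $\sum_{6r<j\le K_0}d_j\le2\log(3r)$ and $\sum_{j>6r}d_j^2\le1/r$. Since $-\log(1-z)\le z+z^2$ on $[0,\frac13]$, we get $Z_0\le(9er^2)^r$. Hence
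\begin{equation} \label{eq:k2}
\P[\sigma=1\textnormal{ and }K_{1-2\eta}>6r]\le(2\eta)^rZ_0\le(9e/70)^r\le e^{-r}.
\end{equation}

\emph{Step 3: little rate remains between components at time $1-\eta$.} The process $2^{K_t}\exp(\frac12\int_{1-2\eta}^tR_u\,du)$ is a martingale for $t\ge1-2\eta$. As $R_t$ is non-increasing,
\begin{equation} \label{eq:k3}
\P[K_{1-2\eta}\le6r\textnormal{ and }R_{1-\eta}>12r/\eta]\le2^{6r}e^{-6r}\le e^{-r}.
\end{equation}

\emph{Step 4: the remaining arrivals.} Condition on $H_{1-\eta}$, and call a pair \emph{internal} if it lies within one of its components. Each pair arrives during $(1-\eta,1]$ independently, with probability $1-e^{-\eta w_e}\in[\eta\pi_e,\pi_e]$. Apply Lemma~\ref{lem:chernoff} to the internal pairs, with $y=2r$ and with $Q$ equal to $8$ times the form $Q_m$ of $H_{1-\eta}$. This is allowed by Lemma~\ref{lem:point}. Adding edges only increases $Q_m$, so with probability at least $1-2e^{-r}$ the forms of $H_1$ satisfy
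\begin{equation*}
\eta\sum_{e\textnormal{ internal}}\pi_e(\nabla_e f)^2\le2\En(f)+32rQ_m(f)\le34rQ_m(f).
\end{equation*}
Suppose $H_1$ is connected and none of the events in \eqref{eq:k1}--\eqref{eq:k3} occurs. Then the other pairs have $\sum\pi_e\le R_{1-\eta}\le12r/\eta$. By Lemma~\ref{lem:point} for $H_1$, they contribute at most $96rQ_m(f)/\eta$. The total is at most $130rQ_m(f)/\eta$, as required. \hfill $\blacksquare$

\begin{theorem} \label{thm:spectrum} \emph{(Solution to Problem~\ref{prob:spectrum})}
There is an absolute constant $C$ such that the following holds with $A=C\log^3n$, for all $n\ge3$, all $N$, and all edge probabilities in Definition~\ref{def:model}. With probability at least $1-5n^{-6}$, either $U_N$ is disconnected or
\begin{equation} \label{eq:form}
\bEn(f)\le A\Big(\En(f)+\|f\|\sqrt{\En(f)}\Big)\quad\textnormal{for all } f\in\R^n,
\end{equation}
in which case
\begin{equation*}
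\lambda_j(U_N)\ge\min\left\{\frac{\bar\lambda_j}{2A},\Big(\frac{\bar\lambda_j}{2A}\Big)^2\right\}\quad\textnormal{for all } j\in[n].
\end{equation*}
If the pairs with $\hat p_e=1$ form a connected graph, one may take $A=C\log n$.
\end{theorem}
\emph{Proof:} Let $H$ consist of the pairs with $\hat p_e=1$. They contribute at most $\En(f)$ to $\bEn(f)$. Apply Lemma~\ref{lem:key} to the other pairs with $r=\lceil7\ell\rceil$, for each $m\in[n]$. With the stated probability, a connected union has $\bEn\le C\ell^3Q_m$ for all $m$. If $H$ is connected, then Lemma~\ref{lem:point} for $H$ and Lemma~\ref{lem:chernoff} with $y=8\ell$ give $\bEn\le C\ell Q_m$ instead.

It suffices to prove \eqref{eq:form} for non-zero $f$ of mean zero. Take $m=\lceil\|f\|/\sqrt{\En(f)}\rceil$, which is at most $n$ by Lemma~\ref{lem:fiedler}. Then $Q_m(f)\le\En(f)+2\|f\|\sqrt{\En(f)}$, which gives \eqref{eq:form}.

Finally, apply \eqref{eq:form} on the span of the first $j$ eigenvectors of the Laplacian of $U_N$. The min-max principle gives $\bar\lambda_j\le A(\lambda_j+\sqrt{\lambda_j})$, and the eigenvalue bound follows. \hfill $\blacksquare$

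\section{Algebraic Connectivity of Unions of Random Graphs} \label{sec:algconn}
This section solves Problem~\ref{prob:path}. We first split a vector into a part carried by small connected sets, for which a path is the worst case, and a part carried by large ones. We then bound the cuts around connected sets in a random graph. That bound shows that the second part of the vector is negligible.

\subsection{Level Sets in a Connected Graph}
The \emph{level sets} of a vector $g\ge0$ are the sets $\{g>a\}$ for $a\ge0$. The vector $g_1$ below is known in image processing as an area opening of $g$ \cite{vincent93}.

\begin{lemma} \label{lem:split}
Let $U$ be connected, let $1\le s<n$ be an integer, and let $g\ge0$. Then $g=g_1+g_2$, where $g_1,g_2\ge0$, both $\En(g_1)$ and $\En(g_2)$ are at most $\En(g)$, and
\begin{enumerate}
\item[(a)] every component of every level set of $g_1$ has more than $s$ nodes;
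\item[(b)] $\En(g_2)\ge\lmin(2s+1)\|g_2\|^2$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Call a component of a level set of $g$ \emph{small} if it has at most $s$ nodes. Let $A_a$ be the union of the small components of $\{g>a\}$, and let $B_a$ be the union of the others. Put
\begin{equation*}
g_1=\int_0^\infty\mathbf 1_{B_a}\,da,\qquad g_2=\int_0^\infty\mathbf 1_{A_a}\,da .
\end{equation*}
The sets $B_a$ decrease with $a$ and are the level sets of $g_1$, which gives (a).

Consider an edge $\{i,j\}$ with $g(i)\ge g(j)$. If $j\in\{g>a\}$, then $i$ lies in the same component. So $\mathbf 1_{B_a}(i)-\mathbf 1_{B_a}(j)$ and $\mathbf 1_{A_a}(i)-\mathbf 1_{A_a}(j)$ are always non-negative. The differences of $g_1$ and $g_2$ along the edge are therefore non-negative, and they sum to that of $g$. This gives the bounds on $\En$.

Two small components that meet or are adjacent are nested, even if they belong to different levels. The maximal ones are thus disjoint and non-adjacent, and it suffices to prove (b) for the restriction $h$ of $g_2$ to one of them. Order the nodes so that $h_1\ge\dots\ge h_s\ge h_{s+1}=\dots=h_n=0$. For each $i\le s$, some edge joins the first $i$ nodes to the rest. The squared difference along an edge is at least the sum of the squared gaps that it spans, so $\En(h)\ge\sum_{i\le s}(h_i-h_{i+1})^2$. Now apply Lemma~\ref{lem:fiedler} to the mean-zero vector $(h_1,\dots,h_s,0,-h_s,\dots,-h_1)$ on the path with $2s+1$ nodes. \hfill $\blacksquare$

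\subsection{Cuts in a Random Graph}
The next lemma says that a connected set with few boundary edges has boundary rate at most about $\log n$. The coefficient of $\log n$ here determines the optimal constant. The proof combines three known devices: counting connected sets through their probability of being a percolation cluster (see, e.g., \cite{chen04}), counting cuts through tree packings \cite{karger00}, and sparse connectivity certificates \cite{nagamochi92}.

\begin{lemma} \label{lem:cuts}
Let $1\le k\le\ell$ and $0<\rho\le\frac12$, and suppose that $\beta:=\rho+e^{-k}+\frac2k\log\frac1\rho<1$. Let $H$ be a fixed graph, and let $G$ have independent edges with rates $v_e\le k$. Suppose there is a random graph $T$ such that $H\cup T$ is always connected and $\P[e\in T]\le v_e/k$ for all $e$.

Then there is a fixed union $F\subseteq H$ of $\lceil\ell\rceil$ forests with the following property. Let $b(S)$ be the number of edges of $F\cup G$ in $\partial S$. With probability at least $1-3e^{-k}$,
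\begin{align}
(1-\beta)v(\partial S)&\le\rho n+k+5k\,b(S)&&\textnormal{for all } S, \label{eq:allsets}\\
(1-\beta)v(\partial S)&\le\ell+k+2\rho|S|+5k\,b(S)&&\textnormal{for all } S\textnormal{ connected in } H\cup G. \label{eq:connsets}
\end{align}
\end{lemma}
\emph{Proof:} Remove maximal spanning forests from $H$ one after another, and let $F$ be the union of the first $\lceil\ell\rceil$. Then $F\cup T$ is always connected. The nodes of an edge of $H\setminus F$ are joined in each of these forests, so any cut containing such an edge contains at least $\ell$ edges of $F$.

Take $T$ independent of $G$. Write $b_F(S)$, $b_T(S)$ and $b_G(S)$ for the numbers of edges of the three graphs in $\partial S$. The sums below run over $\emptyset\ne S\ne V$, since the other two sets are trivial. By Jensen's inequality,
\begin{equation} \label{eq:jensen}
\E\rho^{2b_T(S)}\ge\rho^{2v(\partial S)/k}.
\end{equation}
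Define the weight
\begin{equation*}
\omega(S)=\rho^{2b_F(S)}\rho^{2v(\partial S)/k}e^{-\rho v(\partial S)}.
\end{equation*}
A set is determined, up to complement, by the edges it cuts in a spanning tree of $F\cup T$. Hence $\sum_S\rho^{b_F(S)+b_T(S)}\le2(1+\rho)^n$, and \eqref{eq:jensen} gives
\begin{equation} \label{eq:count1}
\sum_S\omega(S)\le2e^{\rho n}.
\end{equation}

Next let $c(S)$ be the probability that $S$ is connected in $F\cup G$. Form a graph $\Gamma$ by keeping each edge of $F$ and of $T$ with probability $1-\rho$, and each edge of $G$ with probability $\rho$. All choices are independent, including those for copies of the same pair.

Fix $T$ and put $j=b_F(S)+b_T(S)$. Since $F\cup T$ is connected, $S$ has at most $j$ components in $F\cup T$. If $S$ is connected in $F\cup G$, it therefore has a spanning tree in $F\cup T\cup G$ that uses fewer than $j$ edges of $G$. That tree is kept with probability at least $(1-\rho)^{|S|}\rho^j$. Independently, $\Gamma$ has no edge in $\partial S$ with probability
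\begin{equation*}
\rho^j\prod_{e\in\partial S}(1-\rho+\rho e^{-v_e})\ge\rho^je^{-\rho v(\partial S)}.
\end{equation*}
Averaging over $T$ and using \eqref{eq:jensen}, we see that $S$ is a component of $\Gamma$ with probability at least $c(S)e^{-2\rho|S|}\omega(S)$. As $\Gamma$ has at most $n$ components,
\begin{equation} \label{eq:count2}
\sum_Sc(S)e^{-2\rho|S|}\omega(S)\le n.
\end{equation}

Because $v_e\le k$, we have $e^{v_e}-1\le e^kv_e$, and so
\begin{equation*}
\E e^{-2kb_G(S)}=\prod_{e\in\partial S}e^{-v_e}\big(1+e^{-2k}(e^{v_e}-1)\big)\le e^{-(1-e^{-k})v(\partial S)}.
\end{equation*}
Let $Y(S)=(1-\beta)v(\partial S)-3k\,b(S)$. The assumption $\beta<1$ gives $2\log\frac1\rho\le k$, and therefore $\E e^{Y(S)}\le\omega(S)$. Moreover, $Y(S)$ is independent of the edges inside $S$. By \eqref{eq:count1}, \eqref{eq:count2} and Markov's inequality, with probability at least $1-3e^{-k}$ we have $Y(S)\le\rho n+k$ for all $S$, and
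\begin{equation} \label{eq:Y}
Y(S)\le\ell+k+2\rho|S|\quad\textnormal{for all } S\textnormal{ connected in } F\cup G.
\end{equation}
The first bound gives \eqref{eq:allsets}.

For \eqref{eq:connsets}, let $S$ be connected in $H\cup G$, and let $S_1,\dots,S_J$ be its components in $F\cup G$. If $J=1$, use \eqref{eq:Y}. Otherwise an edge of $H\setminus F$ leaves each $S_i$, so $b(S_i)\ge\ell$ and $\ell+k\le2b(S_i)$. Sum \eqref{eq:Y} over the $S_i$, using $\sum b(S_i)=b(S)$ and $\sum v(\partial S_i)\ge v(\partial S)$. \hfill $\blacksquare$

\subsection{Solution to Problem~\ref{prob:path}}
We can now prove the main result.

\begin{theorem} \label{thm:main} \emph{(Solution to Problem~\ref{prob:path})}
For every $\eps\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$, all $N$, and all edge probabilities in Definition~\ref{def:model}. Suppose that
\begin{equation*}
\bar\lambda_2\ge\mu,\qquad\exp\big(-(\log n)^{1/4}\big)\le\mu\le\log n,
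\end{equation*}
and let $s=\lfloor(1+\eps)\log n/\mu\rfloor$. Then
\begin{equation*}
\P\Big[0<\lambda_2(U_N)<(1-\eps)\lmin(2s+1)\Big]\le5\exp\big(-(\log n)^{3/10}\big).
\end{equation*}
\end{theorem}
\emph{Proof:} All $o(\cdot)$ terms are for fixed $\eps$ and are uniform in $\mu$ and the edge probabilities. Set
\begin{equation*}
k=\lceil\ell^{0.3}\rceil,\qquad\rho=\exp(-2\ell^{1/4}),\qquad\delta=\eps/4 .
\end{equation*}
Then $\rho=o(\mu)$, the number $\beta$ in Lemma~\ref{lem:cuts} is $o(1)$, and $\ell/(2\mu)\le s<n$. We divide the pairs into three classes and bound their contributions to $\bEn$ separately.

\emph{Step 1: dense pairs.} Following \cite{spielman11}, consider effective resistances with respect to the weights $\hat p_e$. Call a pair \emph{dense} if $\Omega_e\le\ell^{-1.1}$, and \emph{sparse} otherwise. Apply Lemma~\ref{lem:chernoff} with $Q=\ell^{-1.1}\bEn$ and $y=2\ell$. With probability at least $1-2/n$,
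\begin{equation} \label{eq:dense}
\sum_{e\textnormal{ dense}}\hat p_e(\nabla_e f)^2\le2\En(f)+4\ell^{-0.1}\bEn(f)\quad\textnormal{for all } f.
\end{equation}

By Lemma~\ref{lem:classical}(a), the expected number of sparse edges of $U_N$ inside a set $S$ is at most $\ell^{1.1}|S|$. By the scalar Chernoff bound, their number exceeds $6\ell^{1.1}|S|$ with probability at most $2^{-6\ell^{1.1}|S|}$. With probability at least $1-1/n$ this happens for no $S$. By repeatedly deleting a node of least degree, we can then orient the sparse edges of $U_N$ with out-degrees at most $12\ell^{1.1}$.

\emph{Step 2: outer pairs.} Let $w_e$ be the rate of $e$ in $U_N$. Put $v_e=\min\{w_e,k\}$ for sparse pairs and $v_e=0$ for dense pairs. Write $U_N=G^0\cup G^1$, where $G^0$ and $G^1$ are independent and have rates $w-v$ and $v$. Every sparse pair satisfies
\begin{equation} \label{eq:rates}
\hat p_e\le v_e\qquad\textnormal{and}\qquad\hat p_e\le2(1-e^{-v_e}).
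\end{equation}

Condition on $G^0$. Among the partitions of $V$ into unions of components of $G^0$, choose one that minimizes $R-kK$, where $K$ is the number of parts and $R$ is the $v$-weight between parts. Call a sparse pair \emph{outer} if it joins different parts, and \emph{inner} otherwise.

Comparison with the one-part partition gives $R\le k(K-1)$. Comparison with refinements shows that each part, with the components of $G^0$ contracted, satisfies the hypothesis of Lemma~\ref{lem:classical}(b). So there is a random set $T$ of inner pairs, with $\P[e\in T]\le v_e/k$, such that every part is always connected in $G^0\cup T$.

If $K>2ke^{2k}$, then Lemma~\ref{lem:isolated} shows that $U_N$ is connected with conditional probability at most $e^{-k}$. Otherwise $R\le2k^2e^{2k}\le e^{3k}$. In that case, condition also on the inner edges of $G^1$, and apply Lemma~\ref{lem:key} to its outer edges with $r=3k$ and $m=s$. By \eqref{eq:rates}, outside an event of probability at most $5e^{-3k}$, a connected $U_N$ satisfies
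\begin{equation} \label{eq:outer}
\sum_{e\textnormal{ outer}}\hat p_e(\nabla_e f)^2\le C\ell^{0.9}Q_s(f)\quad\textnormal{for all } f.
\end{equation}

\emph{Step 3: inner pairs.} Now condition instead on $G^0$ and the outer edges of $G^1$, and let $H$ be their union. Let $G$ consist of the inner edges of $G^1$, so that $U_N=H\cup G$. If $H$ does not link all the parts together, then $U_N$ is disconnected. If it does, then $H\cup T$ is always connected, and Lemma~\ref{lem:cuts} applies. From here on, $v$ is restricted to inner pairs.

The exceptional events so far have total probability at most $3/n+e^{-k}+5e^{-3k}+3e^{-k}\le5e^{-k}$. The rest of the proof is deterministic. Assume that $U_N$ is connected, that \eqref{eq:allsets}, \eqref{eq:connsets}, \eqref{eq:dense} and \eqref{eq:outer} hold, and that the orientation of Step~1 exists.

A forest can be oriented with out-degrees at most one, so $F\cup G$ has an orientation with out-degrees at most $D=14\ell^{1.1}$. For $h\ge0$ and an edge directed from $i$ to $j$, we have $|h_i^2-h_j^2|\le2h_i|h_i-h_j|+(h_i-h_j)^2$. By the Cauchy-Schwarz inequality,
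\begin{equation} \label{eq:cheeger}
\sum_{\{i,j\}\in F\cup G}|h_i^2-h_j^2|\le2\|h\|\sqrt{D\,\En(h)}+\En(h)\le C\ell^{0.55}Q_s(h).
\end{equation}

\emph{Step 4: vectors with large level sets.} We claim that
\begin{equation} \label{eq:negligible}
\|h\|^2\le o(s^2)\,\En(h)
\end{equation}
for every $h\ge0$ of either of the following types.
\begin{enumerate}
\item[(I)] The support of $h$ has at most $\delta n$ nodes, and every component in $U_N$ of every level set has more than $s$ nodes.
\item[(II)] Every non-empty level set has between $\delta n$ and $n/2$ nodes.
\end{enumerate}
In both cases each level set $S$ satisfies
\begin{equation} \label{eq:level}
(1-\beta)v(\partial S)\le\alpha|S|+5k\,b(S).
\end{equation}
For type (I), summing \eqref{eq:connsets} over the components of $S$ gives this with
\begin{equation*}
\alpha=\frac{\ell+k}{s+1}+2\rho\le\Big(\frac1{1+\eps}+o(1)\Big)\mu\le\Big(1-\frac\eps2+o(1)\Big)\mu .
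\end{equation*}
For type (II), \eqref{eq:allsets} gives it with $\alpha=(\rho n+k)/(\delta n)=o(\mu)$.

Apply \eqref{eq:level} to $S=\{h^2>a\}$ and integrate over $a>0$. A pair $\{i,j\}$ lies in $\partial S$ for a set of $a$ of length $|h_i^2-h_j^2|$, which is at least $(h_i-h_j)^2$. By \eqref{eq:rates} and \eqref{eq:cheeger},
\begin{equation*}
(1-\beta)\sum_{e\textnormal{ inner}}\hat p_e(\nabla_e h)^2\le\alpha\|h\|^2+C\ell^{0.85}Q_s(h).
\end{equation*}
Together with \eqref{eq:dense} and \eqref{eq:outer}, this yields
\begin{equation*}
(1-o(1))\bEn(h)\le\alpha\|h\|^2+C\ell^{0.9}\Big(s\En(h)+\frac{\|h\|^2}s\Big).
\end{equation*}
On the other hand, $\bar\lambda_2\ge\mu$ gives
\begin{equation*}
\bEn(h)\ge\mu\Big(\|h\|^2-\frac1n\Big(\sum_ih_i\Big)^2\Big)\ge\mu\Big(1-\frac{|\{h>0\}|}n\Big)\|h\|^2 .
\end{equation*}
The right side is at least $(1-\eps/4)\mu\|h\|^2$ for type (I), and at least $\mu\|h\|^2/2$ for type (II). Since $\ell^{0.9}/s=o(\mu)$, both types satisfy $\frac\eps8\mu\|h\|^2\le C\ell^{0.9}s\En(h)$ for large $n$. As $1/\mu\le2s/\ell$, this proves \eqref{eq:negligible}.

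\emph{Step 5: the eigenvector.} Let $\phi$ be an eigenvector for $\lambda_2(U_N)$, with its sign chosen so that at most $n/2$ entries are positive. Put $f=\max\{\phi,0\}$. Then $f\ne0$ and
\begin{equation*}
\En(f)\le f^TL\phi=\lambda_2(U_N)\|f\|^2 .
\end{equation*}
Let $a$ be the $\lceil\delta n\rceil$-th largest entry of $f$. Put $g_0=\min\{f,a\}$, and split $f-g_0=g_1+g_2$ by Lemma~\ref{lem:split}. Then $g_0$ is of type (II), $g_1$ is of type (I), and $\En(g_i)\le\En(f)$ for $i=0,1,2$. Therefore
\begin{equation*}
\|f\|\le\|g_0\|+\|g_1\|+\|g_2\|\le\Big(o(s)+\lmin(2s+1)^{-1/2}\Big)\sqrt{\En(f)} .
\end{equation*}
Since $\lmin(2s+1)^{-1/2}\ge2s/\pi$, we conclude that $\lambda_2(U_N)\ge(1-o(1))\lmin(2s+1)$. \hfill $\blacksquare$

Theorem~\ref{thm:main} also bounds the expectation studied in \cite{hale17}. Under its hypotheses,
\begin{equation*}
\E[\lambda_2(U_N)]\ge(1-\eps)\big(\P[U_N\textnormal{ is connected}]-o(1)\big)\lmin(2s+1).
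\end{equation*}

The next result shows that the length of the path in Theorem~\ref{thm:main} is asymptotically optimal. Taking $\mu$ polynomially small, it also shows that the square in Theorem~\ref{thm:spectrum} cannot be replaced by a smaller power.

\begin{theorem} \label{thm:sharp}
Fix $0<a<\eps<1$. Let $n^{-a}\le\mu\le(1-\eps)\log n$ and $s=\lfloor(1-\eps)\log n/\mu\rfloor$. For every $N$ there are time-invariant edge probabilities such that $U_N$ is always connected, $\mu\le\bar\lambda_2\le(1+o(1))\mu$, and
\begin{equation*}
\P\big[\lambda_2(U_N)\le\lmin(2s+1)\big]\to1\quad\textnormal{as } n\to\infty.
\end{equation*}
\end{theorem}
\emph{Proof:} Form a tree by attaching $\lfloor(n-1)/s\rfloor$ paths of $s$ nodes, called \emph{legs}, to one hub by an endpoint. Attach any remaining nodes directly to the hub. Give the tree edges probability $1$ and all other pairs probability $1-(1-p)^{1/N}$, where $p=\mu/n$. Then $U_N$ is distributed as the union of the tree and an Erd\H{o}s-R\'enyi graph with edge probability $p$.

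Two legs and the hub form a path on $2s+1$ nodes. The eigenvector in Lemma~\ref{lem:fiedler} vanishes at the hub. Extending it by zero shows that $\lambda_2\le\lmin(2s+1)$ in any graph in which these two legs receive no further edges. In particular this holds for the tree. So $\bar\lambda_2=\mu+(1-p)\lambda_2(\textnormal{tree})$ lies between $\mu$ and $\mu+\lmin(2s+1)=(1+o(1))\mu$.

A given leg meets no Erd\H{o}s-R\'enyi edge with probability at least $(1-p)^{sn}\ge n^{-1+\eps-o(1)}$. There are at least $n^{1-a-o(1)}$ legs, so the expected number of such legs tends to infinity. For two legs, the joint probability is the product of the individual probabilities times $(1-p)^{-s^2}$. This factor tends to $1$ because $ps^2\le\ell^2/(n\mu)\to0$. By Chebyshev's inequality, at least two such legs exist with probability tending to one. \hfill $\blacksquare$

\subsection{The First Connected Union}
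The results above concern a fixed $N$. For identically distributed graphs, they also hold at the moment the union becomes connected. Below, $\bar L_\tau$ means the deterministic function $N\mapsto\bar L_N$ evaluated at $\tau$.

\begin{corollary} \label{cor:hitting}
Fix $\eps\in(0,1)$. Suppose the edge probabilities do not depend on time and the pairs of positive probability form a connected graph. Let $\tau$ be the least $N$ for which $U_N$ is connected, and let $\mu_N=\min\{\lambda_2(\bar L_N),\log n\}$. With probability $1-o(1)$, uniformly in the edge probabilities, \eqref{eq:form} holds for $U_\tau$ and $\bar L_\tau$, and if $\mu_\tau\ge\exp(-(\log n)^{1/4})$ then
\begin{equation*}
\lambda_2(U_\tau)\ge(1-\eps)\theta_\tau,\qquad\textnormal{where }\theta_N:=\lmin\big(2\lfloor(1+\eps)\log n/\mu_N\rfloor+1\big).
\end{equation*}
\end{corollary}
\emph{Proof:} Let $w_e$ be the rate of $e$ in one graph, and let $\kappa$ be the least rate of a cut. If $\kappa=\infty$, then $\tau=1$ and Theorems~\ref{thm:spectrum} and \ref{thm:main} apply directly. Otherwise $\P[\tau\le N]\le N\kappa$. Also $\P[\tau>N]\le ne^{-N\kappa/2}$, because in continuous time $K\ge2$ components merge at rate at least $K\kappa/2$.

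Put $N_0=\lceil1/(\kappa\ell)\rceil$ and $N_1=\lceil4\ell/\kappa\rceil\le5\ell^2N_0$. With probability $1-o(1)$, we have $N_0\le\tau\le N_1$ and every pair with $N_0w_e\ge3\ell$ lies in $U_{N_0}$. We work on this event, which is determined by time $\tau$. Every pair missing from $U_\tau$ then has $\tau w_e\le15\ell^3$, and hence $\tau w_e\le C\ell^3\hat p_e$, where $\hat p_e=1-e^{-\tau w_e}$.

For $\eta\in(0,1)$, fix a grid of $O(\ell/\eta)$ integers such that every integer $N\in[N_0,N_1]$ has a grid point in $[N,(1+\eta)N]$. Let $\tau'$ be the first grid point at or after $\tau$. Given the past at time $\tau$, a missing pair appears by time $\tau'$ with probability at most $\eta\tau w_e\le C\eta\ell^3\hat p_e$.

First take $\eta=n^{-3}$. Then $U_{\tau'}=U_\tau$ with conditional probability at least $\frac12$. Since $\bEn$ increases with $N$, a failure of \eqref{eq:form} at $\tau$ then gives a failure at a grid point. By Theorem~\ref{thm:spectrum} and a union bound, \eqref{eq:form} fails at $\tau$ with probability $O(\ell n^{-3})$.

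Next take $\eta=\exp(-3\ell^{1/4})$. Suppose that \eqref{eq:form} holds at $\tau$, that $\mu_\tau\ge\exp(-\ell^{1/4})$, and that $\lambda_2(U_\tau)<(1-\eps)\theta_\tau\le1$. A unit eigenvector $\phi$ for $\lambda_2(U_\tau)$ has $\bEn(\phi)\le C\ell^3$ by \eqref{eq:form}. So the expected increase of $\En(\phi)$ by time $\tau'$ is at most $C\eta\ell^6=o(\theta_\tau)$. As $\theta_N$ is non-decreasing, we have $0<\lambda_2(U_{\tau'})<(1-\eps/2)\theta_{\tau'}$ with conditional probability at least $\frac12$. By Theorem~\ref{thm:main} with $\eps/2$ and a union bound over the grid, the supposed event has probability $O(\ell\exp(3\ell^{1/4}-\ell^{0.3}))=o(1)$. \hfill $\blacksquare$

\section{Numerical Results} \label{sec:numerical}
Table~\ref{tab:values} compares Fiedler's bound $\lmin(n)$ with the worst case identified by Theorems~\ref{thm:main} and \ref{thm:sharp}, evaluated at $\eps=0$. The entries are values of the asymptotic formula. They are not certified bounds at these sizes, because the $n_0$ produced by our proof is very large.

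\begin{table}[htbp]
\centering
\begin{tabular}{|c||c|c|c||c|} \hline
$n$ & $\mu=0.25$ & $\mu=1$ & $\mu=4$ & $\lmin(n)$ \\ \hline\hline
$10^3$ & $0.00326$ & $0.0581$ & $1$ & $9.87\times10^{-6}$ \\ \hline
$10^4$ & $0.00185$ & $0.0273$ & $0.382$ & $9.87\times10^{-8}$ \\ \hline
$10^5$ & $0.00114$ & $0.0186$ & $0.382$ & $9.87\times10^{-10}$ \\ \hline
\end{tabular}
\caption{Values of $\lmin(2\lfloor\log n/\mu\rfloor+1)$ and of Fiedler's bound}
\label{tab:values}
\end{table}

A tenfold increase in $n$ reduces Fiedler's bound a hundredfold, while the other entries fall only like $1/\log^2n$. When $\mu$ is comparable to $\log n$, the formula moves through the discrete values $1$, $0.382$, $0.198$, and so on. In the example of Theorem~\ref{thm:sharp}, these correspond to legs of one, two and three nodes.

\section{Conclusion} \label{sec:conclusion}
We bounded the Laplacian spectrum of a connected union of random graphs by that of its expectation, for independent edges with arbitrary and time-varying probabilities. When $\exp(-(\log n)^{1/4})\le\bar\lambda_2\le\log n$, the worst typical algebraic connectivity of a connected union is asymptotically that of a path on about $2\log n/\bar\lambda_2$ nodes. For identically distributed graphs, this guarantee is available as soon as the union is connected.

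For smaller $\bar\lambda_2$, the best power of $\log n$ remains open. Theorem~\ref{thm:spectrum} gives $A=O(\log^3n)$ in general and $A=O(\log n)$ when the certain edges form a connected graph, while Theorem~\ref{thm:sharp} shows that order $\log n$ is necessary. Replacing $r^3$ by $r$ in Lemma~\ref{lem:key} would close this gap. Directed graphs are not covered by our arguments.

\end{document}
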